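# Dimension-free linear regularity and rates of CQ algorithms for strictly feasible group Dantzig problems with Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the split feasibility form of the group Dantzig selector, which Wang, Hu, Li and Yao used to infer gene regulatory networks. Let the design be an $m\times N$ Gaussian matrix with well-conditioned covariance, where $\kappa:=N/m\ge2$ and $m\gtrsim\log N$, and let the groups have bounded size. Assume that a sufficiently group sparse vector satisfies the Dantzig constraint, and that the problem stays feasible when this constraint is tightened by a fixed fraction. We prove that, with high probability, the problem is linearly regular with a constant independent of the dimensions, the observations and both tuning parameters. Consequently, from every starting point in the norm ball, the CQ algorithm converges linearly to an exact solution. It needs $O(\kappa^2)$ iterations per digit with the classical stepsize, $O(\kappa\log^2\kappa)$ with the dynamic stepsize, and only $O(\log^5\kappa)$ with backtracking. Examples show that the powers of $\kappa$ in the first two bounds are optimal. The regularity theorem itself is deterministic and rests on restricted isometry and quotient properties of the design.

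## 1 Introduction

Given closed convex sets $C,Q$ and a matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of
$$S:=\{x\in C: Ax\in Q\}.$$
Put $f(x):=\frac12\mathrm d_Q^2(Ax)$, so that $\nabla f(x)=A^\top(I-P_Q)Ax$. Byrne's CQ algorithm [4] is the projected gradient method for $f$. We consider it with three stepsize rules.

**Algorithm 1.1.** Start from $x_0\in C$. If $x_n\in S$, keep $x_{n+1}:=x_n$. Otherwise set
$$x_{n+1}:=P_C(x_n-\beta_n\nabla f(x_n)),$$
where $\beta_n$ is given by one of the following rules.

(a) *Bounded stepsize:* $\beta_n=\rho_n/\|A\|^2$ with $\rho_n\in(0,2)$.

(b) *Dynamic stepsize* [16]: $\beta_n=\rho_n\mathrm d_Q^2(Ax_n)/\|\nabla f(x_n)\|^2$ with $\rho_n\in(0,2)$.

(c) *Backtracking stepsize:* $\beta_n$ is the largest of $1,\frac12,\frac14,\dots$ for which
$$f(x_{n+1})\le f(x_n)+\langle\nabla f(x_n),x_{n+1}-x_n\rangle+\frac{\|x_{n+1}-x_n\|^2}{2\beta_n}.\tag{1.1}$$

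The test (1.1) is standard [3], and line searches for the SFP go back at least to [19].

Wang, Hu, Li and Yao [24] proved linear convergence for (a) and (b), with $\rho_n$ bounded away from $0$ and $2$, under bounded linear regularity. For bounded $C$, this property means that some $\gamma>0$ satisfies
$$\gamma\,\mathrm d_S(x)\le \mathrm d_Q(Ax)\quad\text{for all }x\in C.\tag{1.2}$$
A more general theory of this kind was developed in [6]. The application in [24] is the group Dantzig selector [5, 15], written as the SFP with
$$C:=\{x\in\mathbb R^N:R(x)\le\delta\},\qquad A:=D^\top D,\qquad Q:=D^\top b+[-\epsilon,\epsilon]^N.\tag{1.3}$$
Here $D\in\mathbb R^{m\times N}$ is the design, $b\in\mathbb R^m$, $\delta>0$, $\epsilon\ge0$, and $R(x):=\sum_{G\in\mathcal G}\|x_G\|_q$ for a partition $\mathcal G$ of the coordinates. The choice made in [24] is $q=\infty$. Then $C$ is a polyhedron, and (1.2) holds for some $\gamma$ by Hoffman's bound [12].

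This leaves open whether the method is fast on large problems, since a Hoffman constant can be arbitrarily bad. The statistical literature does provide quantitative rates [1, 17, 20, 26], but these rely on the solution being sparse, or they stop at a statistical tolerance. The solution set of (1.3) is typically large, and it contains dense points. The vector $x_n-P_S(x_n)$ therefore need not lie in a cone on which $D$ is well conditioned.

Our first contribution is an error bound that nevertheless holds on all of $C$. Suppose that $D$ has restricted isometry and quotient properties with bounded constants, and that the groups have bounded size. Theorem 2.4 gives (1.2) with
$$\gamma\ge c\,\theta\sigma.$$
Here $\theta$ is a fraction by which $\epsilon$ can be reduced without losing feasibility, and $\sigma$ is the usual stable recovery constant of a signal that satisfies the Dantzig constraint. The constant $c$ does not otherwise depend on $m,N,b,\delta$ or $\epsilon$. The radius $\delta$ may overestimate the norm of the signal by any amount, and $C$ need not be polyhedral.

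Our second contribution separates the three stepsize rules. Take a Gaussian design with well-conditioned covariance, $\kappa=N/m\ge2$ and $m\gtrsim\log N$, and put $\ell:=\log(e\kappa)$. For a signal with at most $cm/\ell$ nonzero groups and for fixed $\theta$, Theorem 3.2 gives the following numbers of iterations per digit.

| Stepsize | Upper bound | Worst-case lower bound (identity covariance, $q=\infty$, large $\kappa$) |
|---|---|---|
| (a), $\rho_n\equiv1$ | $O(\kappa^2)$ | $\Omega(\kappa^2)$, for all $\{\rho_n\}$ |
| (b), $\rho_n\equiv1$ | $O(\kappa\ell^2)$ | $\Omega(\kappa)$, for all $\{\rho_n\}$ |
| (c) | $O(\ell^5)$ | |

The last bound does not require sparse iterates. A face of $C$ of high dimension raises the curvature of $f$, and so does a large number of violated constraints. We show that each also raises the local regularity by the same factor, up to logarithms, and that backtracking exploits this balance.

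Section 2 contains the deterministic theorems and examples. Section 3 applies them to Gaussian designs, and Section 4 concludes. The probabilistic estimates are proved in the Appendix.

## 2 Linear regularity and linear convergence of CQ algorithms

We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+:=\max\{t,0\}$. The symbols $P_\Omega$, $\mathrm d_\Omega$ and $N_\Omega$ denote the projection, distance and normal cone of a closed convex set $\Omega$. For an index set $I$, $h_I$ is the restriction of $h$ and $D_I$ is the corresponding column submatrix.

All groups have at most $g$ elements, $q\in[1,\infty]$ is arbitrary, and $q^*$ is its conjugate exponent. Thus $R(h)\le\|h\|_1\le gR(h)$. A group $G$ is *active* at $x$ if $x_G\ne0$, and $p(x)$ is the number of active groups. For $u\in C$, we have $\nu\in N_C(u)$ if and only if some $\lambda\ge0$ satisfies
$$\max_G\|\nu_G\|_{q^*}\le\lambda\quad\text{and}\quad\langle\nu,u\rangle=\lambda\delta.\tag{2.1}$$
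In this case $\|\nu\|_\infty\le\lambda$, and $\|\nu_G\|_{q^*}=\lambda$ for every group active at $u$. If $\lambda>0$, then $R(u)=\delta$.

**Definition 2.1.** Let $K\ge1$, and let $1\le k\le M$ be integers. We consider the following conditions, required for all $h\in\mathbb R^N$ and $v\in\mathbb R^m$.

(D1) $\|Dh\|\le K(\|h\|+\|h\|_1/\sqrt k)$.

(D2) $\|h\|\le K(\|Dh\|+\|h\|_1/\sqrt k)$.

(D3) $\|v\|\le K\sqrt k\,\|D^\top v\|_\infty$.

(D4) Both for $\mathcal G$ and for the partition into singletons, every $t\ge0$ and every family $\mathcal I$ of at least $M$ groups satisfy
$$\sum_{G\in\mathcal I}\big(\|D_G^\top v\|_{q^*}-t\big)^2+\sum_{G\notin\mathcal I}\big(\|D_G^\top v\|_{q^*}-t\big)_+^2\ge\frac{|\mathcal I|}{KM}\|v\|^2.$$

Conditions (D1) and (D2) are standard consequences of the restricted isometry property of order $k$ [10]. Condition (D3) is the dual form of the $\ell_1$-quotient property of Wojtaszczyk [25]. Condition (D4) prevents the largest correlations from clustering at one level. It is used only for rules (b) and (c).

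On the data of (1.3) we make two assumptions, with $\sigma,\theta\in(0,1]$.

(H1) There is $x^\natural\in\mathbb R^N$ with $\|D^\top(Dx^\natural-b)\|_\infty\le\epsilon$ such that
$$\|Dh\|\ge\sigma\|h\|\quad\text{whenever }R(x^\natural+h)\le R(x^\natural).\tag{2.2}$$

(H2) There is $\bar x\in C$ with $\|D^\top(D\bar x-b)\|_\infty\le(1-\theta)\epsilon$.

Inequality (2.2) is the usual condition for stable recovery of $x^\natural$ [8]. The signal $x^\natural$ need not belong to $C$. Assumption (H2) says that $\delta$ is at least the optimal value of the group Dantzig selector at level $(1-\theta)\epsilon$. For example, it holds with $\theta=\frac12$ if $b=Dx^\natural+w$, $\epsilon\ge2\|D^\top w\|_\infty$ and $\delta\ge R(x^\natural)$.

In this section, $\lesssim$ and $\gtrsim$ hide factors that depend only on $K$ and $g$, and do so polynomially. We put
$$\alpha:=\theta\sigma,\qquad k_0:=\frac{k}{16K^2g^3},\qquad Y:=\{y\in\mathbb R^m:\|D^\top y\|_\infty\le\epsilon\}.$$
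Note that $Ax\in Q$ if and only if $Dx-b\in Y$. Also, (D1) gives
$$\|D_I\|\le K\big(1+\sqrt{|I|/k}\big).\tag{2.3}$$

The first lemma consists of recovery estimates of a familiar type.

**Lemma 2.2.** *Assume (D1) and (D2), and let $\Delta\ge0$.*

(i) *If $p(u)\le k_0$ and $R(u+h)\le R(u)+\Delta$, then*
$$\|h\|_1\le g\Delta+2g^{3/2}\sqrt{p(u)}\,\|h\|,\qquad \|h\|\le2K\big(\|Dh\|+g\Delta/\sqrt k\big).$$
*In particular, (2.2) holds with $\sigma=1/(2K)$ whenever $p(x^\natural)\le k_0$.*

(ii) *If (2.2) holds and $R(x^\natural+h)\le R(x^\natural)+\Delta$, then $\sigma\|h\|\lesssim\|Dh\|+\Delta/\sqrt k$.*

*Proof.* (i) Let $I$ be the union of the groups active at $u$. Since $R(u+h)\ge R(u)-R(h_I)+R(h_{I^c})$, we have
$$R(h)\le\Delta+2R(h_I)\le\Delta+2\sqrt{g\,p(u)}\,\|h\|.$$
This gives the first inequality. Insert it into (D2). The resulting coefficient of $\|h\|$ on the right is at most $\frac12$, which gives the second.

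(ii) By (i), we may assume that $s:=p(x^\natural)>k_0$. Define $u_G:=x^\natural_G/(s\|x^\natural_G\|_q)$ on the active groups and $u_G:=0$ on the others. Then $\|u\|_1\le g$ and $\|u\|\le\sqrt{g/s}$, so (D1) yields $\|u\|+\|Du\|\lesssim1/\sqrt k$.

Every $\zeta\in\partial R(x^\natural)$ satisfies $\langle\zeta,u\rangle=1$. Hence the directional derivative of $R$ satisfies
$$R'(x^\natural;h-\Delta u)=R'(x^\natural;h)-\Delta\le0.$$
Since $x^\natural\ne0$, the vector $h-\Delta u$ lies in the closure of the cone of descent directions at $x^\natural$. By scaling and continuity, (2.2) gives $\sigma\|h-\Delta u\|\le\|Dh\|+\Delta\|Du\|$, and the assertion follows. □

The next lemma shows that $D$ is bounded below on the multipliers of $Y$, whatever their support.

**Lemma 2.3.** *Assume (D2) and (D3), and let $\epsilon>0$. If $\bar y\in Y$ and $\langle r,D^\top\bar y\rangle=\epsilon\|r\|_1$, then*
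$$\|r\|_1\le K\sqrt k\,\|Dr\|\quad\text{and}\quad\|r\|\le2K^2\|Dr\|.\tag{2.4}$$
*Moreover, $\mathrm d_Y(Dx-b)\le2K^2\mathrm d_Q(Ax)$ for all $x\in\mathbb R^N$.*

*Proof.* By (D3), $\|\bar y\|\le K\sqrt k\,\epsilon$. Thus $\epsilon\|r\|_1=\langle Dr,\bar y\rangle\le K\sqrt k\,\epsilon\|Dr\|$. Together with (D2), this proves (2.4).

Now let $y:=Dx-b$ and $\bar y:=P_Y(y)$. Then $y-\bar y=Dr$ for some $r$ normal to $[-\epsilon,\epsilon]^N$ at $D^\top\bar y$, that is, with $\langle r,D^\top\bar y\rangle=\epsilon\|r\|_1$. Therefore
$$\|Dr\|^2=\langle r,D^\top y\rangle-\epsilon\|r\|_1\le\|r\|\,\mathrm d_Q(Ax)\le2K^2\|Dr\|\,\mathrm d_Q(Ax).\qquad\square$$

We can now prove the regularity theorem. Reducing an error bound to an estimate of multipliers is a classical step; see [13]. The work lies in making that estimate uniform over $S$.

**Theorem 2.4.** *Assume (D1)–(D3), (H1) and (H2). Then the SFP (1.3) satisfies*
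$$\theta\sigma\,\mathrm d_S(x)\lesssim \mathrm d_Y(Dx-b)\lesssim \mathrm d_Q(Ax)\quad\text{for all }x\in C.\tag{2.5}$$

*Proof.* Suppose first that $\epsilon>0$. The second inequality is in Lemma 2.3. Fix $x\in C$, and put $z:=P_S(x)$ and $e:=x-z\in N_S(z)$. By (H2), $A\bar x\in\operatorname{int}Q$, so the sum rule for normal cones gives
$$e=\nu+D^\top v,\qquad v=Dr,\qquad \nu\in N_C(z),\qquad \langle r,D^\top(Dz-b)\rangle=\epsilon\|r\|_1.$$
Since $\langle\nu,x-z\rangle\le0$ and $v\in N_Y(Dz-b)$,
$$\|e\|^2\le\langle v,D(x-z)\rangle\le\|v\|\,\mathrm d_Y(Dx-b).$$
It therefore suffices to prove
$$\alpha\|v\|\lesssim\|e\|.\tag{2.6}$$

Let $\lambda$ be associated with $\nu$ as in (2.1). By (2.4),
$$\|v\|^2=\langle r,e-\nu\rangle\lesssim\|v\|\|e\|+\lambda\|r\|_1,\tag{2.7}$$
and a second use of (2.4) gives
$$\|v\|\lesssim\|e\|+\lambda\sqrt k.\tag{2.8}$$
So we may assume that $\lambda>0$. Then $R(z)=\delta$, and $p:=\min\{p(z),k\}\ge1$.

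Let $I$ be a union of $p$ groups active at $z$. Then $\|\nu_I\|\ge\lambda\sqrt{p/g}$, and $\|D_I\|\lesssim1$ by (2.3). Hence $\lambda\sqrt p\lesssim\|e\|+\|v\|$. It follows that (2.6) is a consequence of
$$\alpha\|r\|_1\lesssim\sqrt p\,\|e\|.\tag{2.9}$$
Indeed, (2.7) and (2.9) give $\alpha\|v\|^2\lesssim\|e\|(\|e\|+\|v\|)$, which implies (2.6).

To estimate $\|r\|_1$, pair $e$ with $z-\bar x$. By (H2) and $\langle\nu,z-\bar x\rangle\ge0$,
$$\theta\epsilon\|r\|_1\le\langle e,z-\bar x\rangle\le\|e\|\|z-\bar x\|.\tag{2.10}$$

*Case 1: $p(z)\le k_0$.* Here $p=p(z)$ and $R(\bar x)\le R(z)$. We apply Lemma 2.2(i) at the point $z$, with $h:=\bar x-z$ and $\Delta=0$. Since $\|Ah\|_\infty\le2\epsilon$,
$$\|h\|^2\lesssim\|Dh\|^2\le2\epsilon\|h\|_1\lesssim\epsilon\sqrt p\,\|h\|.$$
Thus $\|z-\bar x\|\lesssim\epsilon\sqrt p$, and (2.10) gives (2.9).

*Case 2: $p(z)>k_0$.* Here $p\gtrsim k$. Put $\Delta:=(\delta-R(x^\natural))_+$. For every $u\in S$, (D3) and (H1) give $\|D(u-x^\natural)\|\le2K\sqrt k\,\epsilon$. By Lemma 2.2(ii),
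$$\sigma\|u-x^\natural\|\lesssim\epsilon\sqrt k+\Delta/\sqrt k\quad\text{for all }u\in S.\tag{2.11}$$

If $\Delta\le\epsilon k$, apply (2.11) to $z$ and $\bar x$. This gives $\sigma\|z-\bar x\|\lesssim\epsilon\sqrt k$, and (2.10) again gives (2.9).

If $\Delta>\epsilon k$, pair $e$ with $z-x^\natural$ instead. We have $\langle\nu,z-x^\natural\rangle\ge\lambda\Delta$ by (2.1), and $\langle r,A(z-x^\natural)\rangle\ge0$ by (H1). Hence
$$\lambda\Delta\le\|e\|\|z-x^\natural\|\lesssim\frac{\Delta\|e\|}{\sigma\sqrt k},$$
and (2.6) follows from (2.8).

Finally, let $\epsilon=0$. The assumptions then hold at every positive level. The corresponding sets $S$ and $Y$ are compact and decrease to those at level zero, so (2.5) follows by passing to the limit. □

**Remark 2.5.** The factor $\sigma$ in the first inequality of (2.5) is optimal. For $b=Dx^\natural$, $\epsilon=0$ and $\delta=R(x^\natural)>0$, we have $S=\{x^\natural\}$ and $Y=\{0\}$, and that inequality reduces to (2.2). Thus noise and a mistuned radius cost at most a factor of order $1/\theta$ compared with the noiseless, perfectly tuned problem.

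Conditions (D1) and (D2) alone do not suffice.

**Example 2.6.** Let $\mathbf 1$ be the vector of ones, and let $D:=I-(1-t)\mathbf 1\mathbf 1^\top/N$ with $0<t<1$. Then (D1) and (D2) hold with $K=1$ and $k=N$. Take $b=0$ and $\epsilon=1$, so that (H1) and (H2) hold with $x^\natural=\bar x=0$ and $\sigma=\theta=1$. Let $x:=2t^{-2}\mathbf 1$ and $\delta\ge R(x)$. Every $z\in S$ satisfies $t^2\langle\mathbf 1,z\rangle\le N$. Hence $\mathrm d_S(x)\ge\sqrt N/t^2$, whereas $\mathrm d_Q(Ax)=\sqrt N$. So $\gamma\le t^2$ in (1.2).

We turn to the rates. When (D4) is assumed, put
$$\omega:=M/k,\qquad B:=1+\big\lfloor\log_2\max\{1,N/M\}\big\rfloor.$$

**Theorem 2.7.** *Assume (D1)–(D3), (H1) and (H2), and let $\{x_n\}$ be generated by Algorithm 1.1. Then $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in S$, and there is $c=c(K,g)>0$ such that the following hold for every $n$.*

(i) *Under rule (a),*
$$\mathrm d_S^2(x_{n+1})\le\Big(1-\frac{c\alpha^2\rho_n(2-\rho_n)}{\|D\|^4}\Big)\mathrm d_S^2(x_n).$$

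(ii) *Under rule (b) and condition (D4),*
$$\mathrm d_S^2(x_{n+1})\le\Big(1-\frac{c\alpha^2\rho_n(2-\rho_n)}{\omega\|D\|^2}\Big)\mathrm d_S^2(x_n).$$

(iii) *Under rule (c) and condition (D4), $f(x_{n+1})\le f(x_n)$ and*
$$f(x_{n+B})\le\Big(1-\frac{c\alpha^2}{\omega^2}\Big)f(x_n).$$
*Each iteration tests at most $2+2\log_2\max\{1,\|A\|\}$ stepsizes.*

*In case (iii), and in cases (i) and (ii) if $\sum_n\rho_n(2-\rho_n)=\infty$, the sequence converges to some $x^*\in S$, and $\|x_n-x^*\|\le2\mathrm d_S(x_n)$.*

*Proof.* Fix $n$ with $x:=x_n\notin S$. Write
$$y:=Dx-b,\qquad r:=(I-P_Q)Ax,\qquad v:=Dr.$$
Then $|r_i|=(|(D^\top y)_i|-\epsilon)_+$, $f(x)=\frac12\|r\|^2$ and $\nabla f(x)=D^\top v$. Every $\bar y\in Y$ satisfies
$$\langle v,y-\bar y\rangle=\|r\|^2+\epsilon\|r\|_1-\langle r,D^\top\bar y\rangle\ge\|r\|^2.\tag{2.12}$$
In particular, $\langle\nabla f(x),x-z\rangle\ge\|r\|^2$ for $z\in S$. As in [24], the nonexpansiveness of $P_C$ gives
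$$\|x_{n+1}-z\|^2\le\|x-z\|^2-2\beta_n\|r\|^2+\beta_n^2\|\nabla f(x)\|^2.\tag{2.13}$$
Since $\|\nabla f(x)\|\le\|A\|\|r\|$, this proves the monotonicity of the distances for rules (a) and (b). Taking $z=P_S(x)$ and using Theorem 2.4 proves (i).

For rule (c), the test (1.1) holds whenever $\beta_n\le1/\|A\|^2$, which bounds the number of trials. Once (1.1) holds, the proximal gradient inequality [3, Theorem 10.16] gives
$$\|x_{n+1}-z\|^2\le\|x-z\|^2-2\beta_nf(x_{n+1})\quad\text{for all }z\in S.$$

Assume (D4) from now on. We prove (ii) and (iii) in four steps.

*Step 1: the effect of violated constraints.* Define
$$J:=\max\Big\{1,\frac{|\operatorname{supp}r|}{M}\Big\},\qquad W:=\frac{\|r\|^2}{\mathrm d_Y^2(y)}.$$
Apply (D4) to the vector $y$, with singletons, $t=\epsilon$ and $\mathcal I=\operatorname{supp}r$. This gives
$$K\|r\|^2\ge J\|y\|^2\quad\text{if }J>1.\tag{2.14}$$
We have $\mathrm d_Y(y)\le\|y\|$ because $0\in Y$. Thus (2.14) gives $W\gtrsim J$ when $J>1$, and Theorem 2.4 gives the same when $J=1$. By (2.3),
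$$\|D_I\|^2\lesssim\omega\max\{1,|I|/M\}\quad\text{for every }I.\tag{2.15}$$
Using (2.12) with $\bar y=P_Y(y)$ for the lower bound on $\|v\|$, and (2.15) for the upper bound, we obtain
$$W\gtrsim J\ge1,\qquad W\|r\|^2\le\|v\|^2\lesssim\omega W\|r\|^2.\tag{2.16}$$
Consequently,
$$\frac{\|r\|^4}{\|\nabla f(x)\|^2}\gtrsim\frac{\|r\|^2}{\omega W\|D\|^2}=\frac{\mathrm d_Y^2(y)}{\omega\|D\|^2}\gtrsim\frac{\alpha^2\mathrm d_S^2(x)}{\omega\|D\|^2}.$$
Under rule (b), the decrease in (2.13) is $\rho_n(2-\rho_n)$ times the left side. This proves (ii).

*Step 2: the effect of active groups.* For $u\in C$ and $\beta>0$, put
$$\pi(u):=\max\{1,p(u)/M\},\qquad x(\beta):=P_C(x-\beta\nabla f(x)),$$
$$E(\beta):=\max_{u\in C}\Big\{\langle\nabla f(x),x-u\rangle-\frac{\|x-u\|^2}{2\beta}\Big\}.$$
The maximum is attained at $x(\beta)$. We have
$$E(\beta)\ge\frac{\|x-x(\beta)\|^2}{2\beta},\qquad E(\beta)\ge\tfrac12E(2\beta).\tag{2.17}$$
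The first inequality follows from strong concavity, and the second from the choice $u=\frac12(x+x(2\beta))$. We claim that
$$E(\beta)\gtrsim\|r\|^2\min\{1,\ \alpha^2\beta W\pi(x(\beta))\}.\tag{2.18}$$

Take $u=x+t(P_S(x)-x)$ with $t:=\min\{1,\beta\|r\|^2/\mathrm d_S^2(x)\}$. Then $E(\beta)\ge\frac t2\|r\|^2$. Since $\|r\|^2/\mathrm d_S^2(x)\gtrsim\alpha^2W$ by Theorem 2.4, this proves (2.18) when $\pi(x(\beta))=1$.

If $\pi(x(\beta))>1$, write $(x-x(\beta))/\beta=D^\top v+\nu$ with $\nu\in N_C(x(\beta))$, and take $\lambda$ from (2.1). For each group,
$$\sqrt g\,\|D_G^\top v+\nu_G\|\ge\big|\|D_G^\top v\|_{q^*}-\|\nu_G\|_{q^*}\big|.$$
Apply (D4) with $t=\lambda$ and with $\mathcal I$ the family of groups active at $x(\beta)$. It yields $\|D^\top v+\nu\|^2\gtrsim\pi(x(\beta))\|v\|^2$. By (2.16) and (2.17), $E(\beta)\gtrsim\beta W\pi(x(\beta))\|r\|^2$. This proves (2.18).

*Step 3: a lower bound on the accepted stepsize.* Suppose that rule (c) returns $\beta=\beta_n<1$. Then $x':=x(2\beta)$ was rejected, so $x'\ne x$. Let $y',r',J'$ be the quantities associated with $x'$, and put $\bar\pi:=\max\{\pi(x),\pi(x')\}$. We claim that
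$$\beta W\omega^2\bar\pi\gtrsim1.\tag{2.19}$$
Let $U:=\operatorname{supp}r\cup\operatorname{supp}r'$. By (2.15),
$$\|y'-y\|^2\lesssim\omega\bar\pi\|x'-x\|^2,\qquad\|D_U^\top(y'-y)\|^2\lesssim\omega\max\{J,J'\}\|y'-y\|^2.\tag{2.20}$$
Let $L=L(K,g)$ be a sufficiently large constant.

Suppose first that $J'\le LW$. The function $t\mapsto\frac12(|t|-\epsilon)_+^2$ has a $1$-Lipschitz derivative, and both the function and its derivative vanish on $[-\epsilon,\epsilon]$. The failure of (1.1) at $x'$ therefore gives
$$\frac{\|x'-x\|^2}{4\beta}<\tfrac12\|D_U^\top(y'-y)\|^2\lesssim\omega^2W\bar\pi\|x'-x\|^2,$$
which is (2.19).

Suppose next that $J'>LW$. By (2.16), a large $L$ ensures that $J'>J\ge1$. We have $\|r'-r\|\le\|D_U^\top(y'-y)\|$ and $\|r\|\le\sqrt W\|y\|$. So (2.14) at $x'$, together with (2.20), gives
$$\|y'\|\lesssim\frac{\|r'\|}{\sqrt{J'}}\lesssim\frac{\|y\|}{\sqrt L}+\sqrt\omega\,\|y'-y\|,$$
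with implied constants independent of $L$. Since $\|y\|\le\|y'\|+\|y'-y\|$, a large $L$ yields $\|y\|^2\lesssim\omega\|y'-y\|^2$. By (2.20) and (2.17),
$$\|r\|^2\le W\|y\|^2\lesssim W\omega^2\bar\pi\|x'-x\|^2\le8\beta W\omega^2\bar\pi\,E(\beta).$$
Acceptance of $\beta$ means that $E(\beta)\le f(x)-f(x_{n+1})$, which is at most $\frac12\|r\|^2$. So (2.19) holds in this case too.

*Step 4: the decrease over a block of iterations.* We show that
$$f(x_n)-f(x_{n+1})\gtrsim\frac{\alpha^2}{\omega^2}\min\Big\{1,\frac{\pi(x_{n+1})}{\pi(x_n)}\Big\}f(x_n).\tag{2.21}$$
The left side is at least $E(\beta_n)$. If $\beta_n=1$, then (2.21) follows from (2.18) and $W\gtrsim1$. Otherwise, apply (2.18) at both $\beta_n$ and $2\beta_n$, and use (2.17) and (2.19):
$$E(\beta_n)\gtrsim\|r\|^2\min\Big\{1,\ \frac{\alpha^2}{\omega^2}\cdot\frac{\max\{\pi(x_{n+1}),\pi(x')\}}{\max\{\pi(x_n),\pi(x')\}}\Big\}.$$
The last quotient is at least $\min\{1,\pi(x_{n+1})/\pi(x_n)\}$, so (2.21) holds.

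Since $1\le\pi\le\max\{1,N/M\}<2^B$, any $B$ consecutive iterations contain one with $\pi(x_{j+1})\ge\frac12\pi(x_j)$. This proves (iii).

In each case of the final assertion we have $\mathrm d_S(x_n)\to0$, where for (iii) we use Theorem 2.4. The monotonicity of the distances gives $\|x_j-x_n\|\le2\mathrm d_S(x_n)$ for $j\ge n$, and the assertion follows. □

The next example gives an orbit that can be computed exactly. It will show that rules (a) and (b) are slower than backtracking.

**Example 2.8.** Let $q=\infty$, let the coordinates $1,2,3$ lie in distinct groups with union $I$, and suppose that every entry of $A$ is within $1/(100g)$ of the corresponding entry of the identity matrix. With $e_i$ the unit vectors, take
$$x^\natural:=10e_1,\quad b:=Dx^\natural,\quad\delta:=10,\quad\epsilon:=\tfrac32,\quad h_0:=-2e_1+e_2+e_3,\quad x_0:=x^\natural+h_0.$$
Then (H2) holds with $\bar x=x^\natural$ and $\theta=1$. We claim that all stepsizes $\beta_n\in(0,1]$ give
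$$\mathrm d_S(x_{n+1})\ge(1-\beta_n)\mathrm d_S(x_n),\qquad\frac{\|\nabla f(x_n)\|}{\mathrm d_Q(Ax_n)}=\|Ae_1\|.\tag{2.22}$$

Put $a:=Ae_1$, and let $u$ be its orthogonal projection onto
$$\{h:\operatorname{supp}h\subseteq I,\ h_1+h_2+h_3=0\}.$$
Then $\|u+h_0/3\|_1\le0.06$, so $0.57\le\|u\|^2\le0.77$. For $t\in[0,1]$, put $z(t):=x_0+tu$. Its first three entries exceed $0.6$ and sum to $10$. Its other entries have modulus at most $0.06$, and they vanish outside $I$. Hence $R(z(t))=\delta$.

The vector $a-u$ equals $\lambda:=(a_1+a_2+a_3)/3\ge0.32$ at the coordinates $1,2,3$ and vanishes on the rest of $I$. On each remaining group its $\ell_1$-norm is at most $0.01$. By (2.1), $a-u\in N_C(z(t))$.

All entries of $A(z(t)-x^\natural)$ except the first have modulus at most $1.11<\epsilon$. The first equals $\langle a,h_0\rangle+t\|u\|^2$, where $|\langle a,h_0\rangle+2|\le0.04$. It reaches $-\epsilon$ at some $t^*\in(0,1)$. For $t<t^*$, therefore,
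$$\mathrm d_Q(Az(t))=(t^*-t)\|u\|^2,\qquad\nabla f(z(t))=-(t^*-t)\|u\|^2a.$$
Since $a-u$ is normal to $C$ along the whole segment, induction gives $x_n=z(t_n)$ with
$$t^*-t_{n+1}=(1-\beta_n\|u\|^2)(t^*-t_n).$$

Finally, every $z\in S$ satisfies $\langle a,z-z(t^*)\rangle\ge0$ and $\langle a-u,z-z(t^*)\rangle\le0$. Thus $\langle u,z-z(t^*)\rangle\ge0$, which shows that $P_S(x_n)=z(t^*)$. This proves (2.22).

**Remark 2.9.** We compare these results with the closest quantitative work.

- Agarwal, Negahban and Wainwright [1] prove geometric convergence of gradient methods under restricted curvature, down to a statistical tolerance.
- Oymak, Recht and Soltanolkotabi [17] obtain sharp rates for constrained least squares. With noise or a mistuned radius, their bounds give convergence to a neighbourhood of the signal.
- Xiao and Zhang [26] obtain linear convergence to an exact Lasso solution. They combine a line search, which adapts to restricted curvature, with a homotopy that keeps the iterates sparse.
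- Roulet, Boumal and d'Aspremont [20] relate the complexity of recovery problems to conic singular values such as $\sigma$. Theorem 2.4 establishes a link of this kind on the whole solution set of (1.3).
- Rates governed by the local geometry near the limit are studied in [9, 23].

We know of no earlier dimension-free estimate of $\gamma$ for (1.3). Theorem 2.7 holds from the first iteration, allows dense iterates and dense limits, and has no error floor.

## 3 The group Dantzig selector with Gaussian designs

Let $D=m^{-1/2}Z\Sigma^{1/2}$, where $Z\in\mathbb R^{m\times N}$ has independent standard normal entries and the eigenvalues of $\Sigma$ lie in $[1/\chi,\chi]$. Recall that $\kappa=N/m$ and $\ell=\log(e\kappa)$. From now on, the positive constants $c,c',c_0,\dots$ and all implied constants depend only on $\chi$ and $g$. We assume
$$N\ge2m\quad\text{and}\quad m\ge c_0\log N,\tag{3.1}$$
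with $c_0$ sufficiently large. The following proposition is proved in the Appendix.

**Proposition 3.1.** *With probability at least $1-c'e^{-cm}$, conditions (D1)–(D4) hold with*
$$K\lesssim1,\qquad k\asymp m/\ell,\qquad M\asymp m\ell,$$
*and $\|D^\top v\|\asymp\sqrt\kappa\,\|v\|$ for all $v\in\mathbb R^m$.*

**Theorem 3.2.** *Under (3.1), the following holds with probability at least $1-c'e^{-cm}$. Consider any $b$, $\delta>0$, $\epsilon\ge0$ and $\theta\in(0,1]$ such that (H2) holds and some $x^\natural$ with $p(x^\natural)\le cm/\ell$ satisfies $\|D^\top(Dx^\natural-b)\|_\infty\le\epsilon$.*

(i) *The SFP (1.3) satisfies (1.2) with $\gamma\gtrsim\theta$.*

(ii) *Let $x_0\in C$, and take $\rho_n\equiv1$ in rules (a) and (b). Algorithm 1.1 converges to some $x^*\in S$. For $\eta\in(0,1)$, one has $\|x_n-x^*\|\le\eta\,\mathrm d_S(x_0)$ as soon as*
$$n\ge\frac{c'}{\theta^2}\times\begin{cases}\kappa^2\log(2/\eta)&\text{for rule (a)},\\ \kappa\ell^2\log(2/\eta)&\text{for rule (b)},\\ \ell^5\log\big(\kappa/(\theta\eta)\big)&\text{for rule (c)}.\end{cases}$$
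*Rule (c) tests $O(\ell)$ stepsizes per iteration.*

(iii) *Suppose also that $\Sigma=I$, $q=\infty$ and $\kappa$ exceeds a sufficiently large constant. Then there are data as above, with $\theta=1$ and $p(x^\natural)=1$, and a point $x_0\in C\setminus S$, such that for all $\{\rho_n\}\subseteq(0,2)$ and all $n$,*
$$\frac{\mathrm d_S(x_n)}{\mathrm d_S(x_0)}\ge\begin{cases}(1-c'/\kappa^2)^n&\text{for rule (a)},\\(1-c'/\kappa)^n&\text{for rule (b)}.\end{cases}$$

*Proof.* We work on the event of Proposition 3.1. For small $c$ we have $p(x^\natural)\le k_0$, so Lemma 2.2(i) gives (H1) with $\sigma\gtrsim1$. Assertion (i) is then Theorem 2.4.

Next, $\|D\|^2\asymp\kappa$, $\omega\lesssim\ell^2$ and $B\lesssim\ell$. Theorem 2.7 gives (ii) for rules (a) and (b). For rule (c), Theorems 2.4 and 2.7 give
$$\|x_n-x^*\|\lesssim\frac{\mathrm d_Q(Ax_n)}{\theta}\lesssim\frac{\mathrm d_Q(Ax_0)}{\theta}\,e^{-c\theta^2n/\ell^5}.$$
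It remains to note that $\mathrm d_Q(Ax_0)\le\|A\|\mathrm d_S(x_0)\lesssim\kappa\,\mathrm d_S(x_0)$.

For (iii), Bernstein's inequality and a union bound show that the entrywise condition of Example 2.8 fails with probability at most $2N^2e^{-cm}$. This is exponentially small in $m$ by (3.1), which also ensures that there are at least three groups. We have $\|A\|\gtrsim\kappa$ and $\|Ae_1\|^2\gtrsim\kappa\|De_1\|^2\gtrsim\kappa$. Along the orbit of Example 2.8, rule (a) therefore gives $\beta_n\le c'/\kappa^2$, and rule (b) gives $\beta_n\le c'/\kappa$. Both are at most $1$ for large $\kappa$, so (2.22) applies inductively. □

For a fixed signal, the sparsity assumption can be replaced by the sharp sample size condition. Let $\mathcal T$ be the cone generated by $\{h:R(x^\natural+h)\le R(x^\natural)\}$, and put
$$w(x^\natural):=\mathbb E\sup\{\langle\xi,h\rangle:h\in\mathcal T,\ \|h\|=1\},$$
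where $\xi$ is a standard Gaussian vector.

**Corollary 3.3.** *Assume (3.1) and $\Sigma=I$. Fix $x^\natural\ne0$ and $\sigma\in[2/m,1/2)$ with $w(x^\natural)\le(1-2\sigma)\sqrt m$. With probability at least $1-c'e^{-cm}-e^{-\sigma^2m/8}$, assertions (i) and (ii) of Theorem 3.2 hold, with $\theta\sigma$ in place of $\theta$, for all data that satisfy (H2) and $\|D^\top(Dx^\natural-b)\|_\infty\le\epsilon$.*

*Proof.* Gordon's theorem [11] (see also [8]) states that, with probability at least $1-e^{-t^2/2}$,
$$\|Zh\|\ge\big(\sqrt{m-1}-w(x^\natural)-t\big)\|h\|\quad\text{for all }h\in\mathcal T.$$
The choice $t=\sigma\sqrt m/2$ gives (2.2). Now argue as in Theorem 3.2. □

Noiseless recovery of $x^\natural$ by minimizing $R$ has its phase transition at $m\approx w(x^\natural)^2$ [2]. Thus the regularity constant is dimension-free as soon as the sample size exceeds the recovery threshold by a fixed percentage.

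## 4 Conclusion

For strictly feasible group Dantzig problems with bounded groups and a stably recoverable signal, restricted isometry and the quotient property give a dimension-free linear regularity constant. For Gaussian designs, the rates of the CQ algorithm then depend on the dimensions only through $\kappa=N/m$. In the worst case this dependence is quadratic for bounded stepsizes and linear, up to logarithms, for dynamic stepsizes. With backtracking it is at most polylogarithmic.

We make no claim at the edge of feasibility, $\theta=0$, and we do not know the optimal powers of $\log\kappa$. Our groups are disjoint. The overlapping groups in the experiments of [24] produce repeated columns, for which (D2) fails with bounded $K$ and large $k$. Treating that model would require a further argument.

## A Appendix: Proof of Proposition 3.1

Conditions (D1)–(D3) are known for standard Gaussian matrices [10, 25]. We include them in order to cover correlated designs. We use the following facts, in which $\xi$ is a standard Gaussian vector in $\mathbb R^N$.

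(F1) With probability at least $1-2e^{-t^2/2}$, the $m$ singular values of $Z$ lie in $[\sqrt N-\sqrt m-t,\ \sqrt N+\sqrt m+t]$; see [10, Theorem 9.26].

(F2) Let $V\subseteq\mathbb R^N$ be bounded and contain $0$, and put $w(V):=\mathbb E\sup_{h\in V}\langle\xi,h\rangle$. With probability at least $1-2e^{-t^2}$,
$$\sup_{h\in V}\big|\|Zh\|-\sqrt m\|h\|\big|\lesssim w(V)+t\sup_{h\in V}\|h\|;$$
see [14]. The set $V_k:=\{h:\|h\|\le1,\ \|h\|_1\le\sqrt k\}$ satisfies $w(V_k)^2\lesssim k\log(eN/k)$; see [18].

(F3) If $F:\mathbb R^N\to[0,\infty)$ is $L$-Lipschitz, then with probability at least $1-4e^{-m}$,
$$\sup_{\|v\|=1}\big|F(Z^\top v)-(\mathbb EF(\xi)^2)^{1/2}\big|\lesssim L\sqrt m.$$

We recall the proof of (F3), whose idea is due to Schechtman [21]. For unit vectors $v,v'$, the vectors $Z^\top(v+v')$ and $Z^\top(v-v')$ are independent. Given the first, $F(Z^\top v)-F(Z^\top v')$ is an odd $L$-Lipschitz function of the second. By Gaussian concentration, this difference has sub-Gaussian norm $O(L\|v-v'\|)$. Dudley's tail bound [22, Theorem 8.1.6] then bounds the oscillation over the sphere by $O(L\sqrt m)$, with probability at least $1-2e^{-m}$. Concentration at a single $v$, together with $\operatorname{Var}F(\xi)\le L^2$, completes the argument.

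*Proof of Proposition 3.1.* Since $\kappa\ge2$, (F1) with $t=\sqrt m/5$ gives $\|D^\top v\|\asymp\sqrt\kappa\|v\|$.

*Conditions (D1) and (D2).* Let $k:=\lfloor c_1m/\ell\rfloor$ with $c_1$ small. By (3.1), $k\ge1$. Moreover,
$$k\log(eN/k)\le c_1\big(2+\log(1/c_1)\big)m.$$
Gaussian comparison gives $w(\Sigma^{1/2}V_k)\le\sqrt\chi\,w(V_k)$. Apply (F2) to $\Sigma^{1/2}V_k$, with $t$ a small multiple of $\sqrt m$. By homogeneity,
$$\big|\|Dh\|-\|\Sigma^{1/2}h\|\big|\le\frac1{2\sqrt\chi}\Big(\|h\|+\frac{\|h\|_1}{\sqrt k}\Big)\quad\text{for all }h.$$
This implies (D1) and (D2).

*Tail estimates.* Fix either of the two partitions in (D4). For $t\in\mathbb R$, define
$$a_G(\xi):=\|(\Sigma^{1/2}\xi)_G\|_{q^*},\qquad F_t(\xi):=\Big(\sum_G(a_G(\xi)-t)_+^2\Big)^{1/2},\qquad H_G(t):=\mathbb P(a_G(\xi)>t).$$
The function $F_t$ is $\sqrt{g\chi}$-Lipschitz and is nonincreasing in $t$. Put
$$\varphi(t)^2:=\mathbb EF_t(\xi)^2=2\sum_G\int_0^\infty uH_G(t+u)\,du.\tag{A.1}$$

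In polar coordinates, $a_G(\xi)$ is the product of a chi variable with $|G|\le g$ degrees of freedom and an independent factor in $[(g\chi)^{-1/2},(g\chi)^{1/2}]$. A chi density $\psi$ satisfies $\psi(t+u)\ge\psi(t)e^{-tu-u^2/2}$ for $t,u\ge0$. Integrating over $0\le u\le1/(1+t)$ shows that its hazard rate at $t$ is at most $e(1+t)$. Conditioning on the independent factor, we obtain for $t,u\ge0$
$$e^{-c't^2}\lesssim H_G(t)\lesssim e^{-ct^2},\qquad H_G(t-u)\le e^{c'u(1+t)}H_G(t).\tag{A.2}$$

Put $\tau:=\ell^{-1/2}\le1$. Choose an integer multiple $T\ge4$ of $\tau$ such that $T\lesssim\sqrt\ell$ and $Ne^{-cT^2/4}\le m$. We claim that
$$\varphi(T-2\tau)\lesssim\sqrt m,\qquad\varphi(t-2\tau)\lesssim\varphi(t)+\sqrt m\quad\text{for }0\le t\le T.\tag{A.3}$$
The first bound follows from (A.1), (A.2) and $T-2\tau\ge T/2$. For the second, split the integrals defining $\varphi(t-2\tau)^2$ at $u=T$. For $u\le T$, (A.2) and $\tau T\lesssim1$ give $H_G(t+u-2\tau)\lesssim H_G(t+u)$. For $u>T$, we have $t+u-2\tau\ge u/2$, so the total contribution is $O(Ne^{-cT^2/4})=O(m)$.

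Let $t_0:=c_2\sqrt\ell$ with $c_2$ small. Apply (F3), for both partitions, to $F_t$ at $t=t_0$ and at the $O(\ell)$ multiples of $\tau$ in $[-2\tau,T]$. Outside an event of probability $O(\ell e^{-m})$, all these $t$ and all unit vectors $v$ satisfy
$$|F_t(Z^\top v)-\varphi(t)|\lesssim\sqrt m.\tag{A.4}$$
Note that $a_G(Z^\top v)=\sqrt m\,\|D_G^\top v\|_{q^*}$.

*Condition (D3).* For the partition into singletons and small $c_2$, (A.2) gives
$$\varphi(t_0)^2\ge\sum_GH_G(t_0+1)\gtrsim N\kappa^{-1/2}=m\sqrt\kappa.$$
If $\kappa$ exceeds a sufficiently large constant, (A.4) shows that $F_{t_0}(Z^\top v)>0$ for every unit $v$. Hence $\|D^\top v\|_\infty>t_0/\sqrt m\gtrsim1/\sqrt k$. For bounded $\kappa$ we have $k\asymp m$, and the same conclusion follows from $\|D^\top v\|_\infty\ge\|D^\top v\|/\sqrt N\gtrsim1/\sqrt m$.

*Condition (D4).* Fix a unit vector $v$, a number $t\ge0$ and a family $\mathcal I$. Evaluate $a_G$ and $F$ at $Z^\top v$, and put
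$$X^2:=\sum_{G\in\mathcal I}(a_G-t)^2+\sum_{G\notin\mathcal I}(a_G-t)_+^2.$$
Then $F_t\le X$. Since $\tau\le(a_G-t+\tau)_+ +|a_G-t|$, the triangle inequality gives
$$\tau\sqrt{|\mathcal I|}\le F_{t-\tau}+X.$$

If $t\le T$, let $t'$ be the least multiple of $\tau$ with $t'\ge t$. By (A.3) and (A.4),
$$F_{t-\tau}\le F_{t'-2\tau}\lesssim F_{t'}+\sqrt m\le X+\sqrt m.$$
If $t>T$, then $F_{t-\tau}\le F_{T-2\tau}\lesssim\sqrt m$. In both cases,
$$\sqrt{|\mathcal I|/\ell}\lesssim X+\sqrt m.$$

Take $M:=\lceil c_3m\ell\rceil$ with $c_3$ large. For $|\mathcal I|\ge M$, the term $\sqrt m$ can be absorbed into the left side. This gives $X^2/m\gtrsim|\mathcal I|/(m\ell)\gtrsim|\mathcal I|/M$, which is (D4). By (3.1), the exceptional events have total probability at most $c'e^{-cm}$. □
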